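# Minimax rates for minimizing a regression function with an unknown sparse active subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a minimizer and the minimum of a regression function $f(x)=g(Wx)$ on $\mathbb R^d$ from $n$ passive observations. The link $g$ is strongly convex and $\beta$-Hölder on $\mathbb R^r$. The matrix $W$, its rank $r$ and the design law are unknown, and the noise only needs a bounded conditional variance. When $W$ selects coordinates, we obtain the oracle rates without logarithmic loss as soon as $n\ge C\log(ed)$, with no distinguishability condition. Our main results concern an arbitrary $W$ with orthonormal rows and at most $s$ nonzero columns. For this model we prove upper bounds for all $(n,d,s)$, and lower bounds that match them up to constants when $2r\le s\le d^\gamma$ with $\gamma<1/2$. The unknown subspace adds $(s\log(ed/s)/n)^\kappa$ to the quadratic risk of the minimizer, with an explicit $\kappa\in[1,2)$. The rate for the minimum has up to four regimes.

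**Keywords:** passive design, multi-index model, variable selection, minimization of a function, minimax rate.

## 1. Introduction

Suppose that $(x_1,y_1),\dots,(x_n,y_n)$ are independent copies of a pair $(x,y)\in\mathbb R^d\times\mathbb R$ with
$$y=f(x)+\xi,\qquad f(x)=g(Wx),\qquad WW^\top=I_r. \tag{1}$$
The quantities of interest are the minimum $f^*$ of $f$ on a compact convex set $\Theta$ and a point $x^*$ where it is attained. The link $g$ is strongly convex and $\beta$-Hölder with $\beta\ge2$. Since $f$ is constant along $\ker W$, the loss of an estimator $\hat x\in\Theta$ is $\|W(\hat x-x^*)\|^2$. Under the assumptions below, this loss is of the same order as $f(\hat x)-f^*$.

When the statistician chooses the design, the problem goes back to Kiefer and Wolfowitz (1952). Optimal rates are due to Polyak and Tsybakov (1990), and sparse versions were studied by Wang et al. (2018). We consider the passive design. For $r=d$, Tsybakov (1990) showed that the optimal quadratic risk is of order $n^{-2(\beta-1)/(2\beta+d)}$, with an estimator that uses the design density. Akhavan, Gogolashvili and Tsybakov (2024) dispensed with this knowledge at a logarithmic cost. They also found the rate $n^{-\beta/(2\beta+d)}$ for $f^*$, with a logarithmic loss when $\beta=2$.

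The closest work is that of Adam, Giulini and Lévy-Leduc (2026), where $W$ selects $r$ unknown coordinates. Using the selection method of Bertin and Lecué (2008), they prove
$$\mathbb E\|W(\hat x-x^*)\|^2\le B\Big(\frac{\mathcal W(n)}n\Big)^{\frac{2(\beta-1)}{2\beta+r}},\qquad \mathbb E|\widehat{f^*}-f^*|\le B'\Big(\frac{\mathcal W(n)}n\Big)^{\frac{\beta}{2\beta+r}}, \tag{2}$$
where $\mathcal W(n)\sim\log n$ is the Lambert function. The constants $B,B'$ are exponential in $d$ and the noise is Gaussian. A point must also be known at which all active partial derivatives are large.

Variable selection is known to be possible in much higher dimension (Comminges and Dalalyan, 2012), and convexity is known to help (Xu, Chen and Lafferty, 2016). For an $s$-sparse subspace, the optimal squared error under inverse regression conditions is of order $m/n$ (Lin et al., 2021), where
$$m=s\log(ed/s).$$
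Without convexity, an unknown index costs a logarithm in pointwise estimation (Lepski and Serdyukova, 2014; Serdyukova, 2026). These results do not give the rates for $x^*$ and $f^*$.

We show that, for an unknown $s$-sparse subspace, these two rates are
$$\mathsf R_1=n^{-\frac{2(\beta-1)}{2\beta+r}}+\Big(\frac mn\Big)^{\kappa},\qquad \kappa=\max\Big\{1,\ \frac{4(\beta-1)}{2\beta-2+\max(r,2)}\Big\}, \tag{3}$$
$$\mathsf R_2=n^{-\frac{\beta}{2\beta+r}}+\frac mn+\min\Big\{\Big(\frac mn\Big)^{\frac{2\beta}{2\beta+r-2}},\ \frac{m^{r/(2r+4)}}{\sqrt n}\Big\}. \tag{4}$$
In the coordinate model, the same method removes from (2) the factor $\mathcal W(n)$, the dependence of the constants on $d$, the Gaussian assumption and the condition on the partial derivatives.

Several tools are borrowed. The first step combines the selection by tests of Birgé (2006) with the median-of-means tournaments of Lugosi and Mendelson (2020). The local weights follow the minimax linear and balancing approach of Donoho (1994), Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). Related corrections appear in Hirshberg and Wager (2018) and Meza (2025) for single-index models, and in Guo, Yuan and Zhang (2019) for additive models. Gradient descent with growing batches is studied by Friedlander and Schmidt (2012). Our lower bounds hide a sparse direction in both the design and the regression function, as Cai and Guo (2017) do in the linear model.

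Section 2 presents the method and Section 3 states the results. They are proved in Section 4, with the help of the lemmas in Section 5 and the Appendix.

## 2. Description of the method

We write $\|\cdot\|$ for the Euclidean and operator norms, and $B_k(t)$ for the closed centered ball of radius $t$ in $\mathbb R^k$. A *$k$-frame* is a $k\times d$ matrix $V$ with orthonormal rows. We put $P_V=V^\top V$ and $\omega(V,V')=\|P_V-P_{V'}\|$. A *coordinate frame* extracts coordinates in increasing order.

The rank $r\ge1$ is unknown and at most a fixed integer $\bar r\le d$. We treat two settings together.

- **(C) Coordinates.** The admissible frames are the coordinate frames with at most $\bar r$ rows. The set $\Theta$ contains $B_d(\rho)$, and $V\Theta\subset B_k(R)$ for every admissible $k$-frame. This allows balls and cubes. We put $s=\bar r$.
- **(S) Sparse directions.** The admissible frames have at most $\bar r$ rows and at most $s\le d$ nonzero columns. Here $\Theta=B_d(R)$ and $\rho=R$.

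In each setting $W$ is admissible. Constants $c,C,C_0,\dots$ are positive and depend only on $\bar r,\rho,R$ and the parameters in (A1)–(A4) below. They never depend on $n$, $d$ or $s$.

The method uses three independent parts of the sample. We write as if each had size $n$, which only affects constants. If $n<C_3m$, with $C_3$ large, we return $\hat x=0$ and $\widehat{f^*}=0$. Otherwise we proceed as follows.

### 2.1. Estimation of the active subspace

Fix a resolution $\tau\le1/(2\bar r)$ and a set $\mathcal K\subset\{1,\dots,\bar r\}$ of ranks. Let $\mathcal G_k$ be the class of functions on $\mathbb R^k$ that satisfy (A2) and are $\alpha$-strongly convex on $B_k(\rho)$. Let $\mathcal Q_k\subset\mathcal G_k$ be a smallest $\tau$-net for the supremum norm on $B_k(\rho)$. Let $\mathcal V_k$ be a maximal $\tau$-separated set of admissible $k$-frames for $\omega$. In setting (C), it contains all coordinate $k$-frames.

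The *candidates* are the pairs $(V,q)\in\mathcal V_k\times\mathcal Q_k$ with $k\in\mathcal K$. Divide the first part of the sample into $K=\lceil2\bar rn\tau^2\rceil$ blocks of size $\lfloor n/K\rfloor$. Say that $(V',q')$ *beats* $(V,q)$ if, on at least half of the blocks,
$$\sum_{i\in\text{block}}\mathbf 1_{\{\|Vx_i\|\le\rho,\ \|V'x_i\|\le\rho\}}\big[(y_i-q'(V'x_i))^2-(y_i-q(Vx_i))^2\big]\le0. \tag{5}$$
The *radius* of $(V,q)$ is the largest $\omega(V,V')$ among the candidates that beat it. The tournament returns the frame of a candidate with smallest radius.

Let $C_0$ be the constant of Lemma 5.4 and set
$$\varepsilon_k=n^{-(\beta-1)/(2\beta+k)}+\sqrt{m/n}.$$
Run the tournament with $\mathcal K=\{1,\dots,\bar r\}$ and $\tau=1/(2C_0)$, and let $\hat r$ be the rank of its output. In setting (C), this output is $\hat W$. In setting (S), $\hat W$ is the output of a second run with $\mathcal K=\{\hat r\}$ and $\tau=\varepsilon_{\hat r}$.

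### 2.2. Minimization

We describe this step for an admissible $r$-frame $V$. It is applied with $V=\hat W$ and with $\hat r$ in place of $r$. Put $\varepsilon=0$ in setting (C) and $\varepsilon=\varepsilon_r$ in setting (S).

Take a point $z\in V\Theta$, a bandwidth $h$ and a batch of $n'$ observations. Define
$$N=n'h^r,\qquad u_i=(Vx_i-z)/h,\qquad x_i^\perp=(I-P_V)x_i.$$
Let $U(u)=(U_l(u))_{l\ge0}$ list the monomials of degree at most $\lfloor\beta\rfloor$, multiplied by $\mathbf 1_{\{\|u\|\le1\}}$. The index $0$ corresponds to the constant, and the indices $1,\dots,r$ to the coordinates of $u$. Let $\|b\|_{(2s)}$ be the largest Euclidean norm of a subvector of $b$ with at most $2s$ entries. Put $\lambda=m^{-1/2}$ if the setting is (S) and $N\ge m$, and $\lambda=0$ otherwise.

For $0\le j\le r$, let $\hat a$ be the least-norm minimizer of the convex criterion
$$J(a)=\Big\|\sum_ia_iU(u_i)-e_j\Big\|+\lambda\max_l\Big\|\sum_ia_iU_l(u_i)x_i^\perp\Big\|_{(2s)} \tag{6}$$
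subject to $\|a\|^2\le C_1/N$ and $a_i=0$ whenever $\|u_i\|>1$. Here $e_j$ is a canonical basis vector. Set $\hat\theta_j=\sum_i\hat a_iy_i$ and
$$\hat g(z)=\hat\theta_0,\qquad \widehat{\nabla g}(z)=h^{-1}(\hat\theta_1,\dots,\hat\theta_r)^\top.$$
The first term of (6) makes the weights reproduce polynomials approximately. The second reduces the first-order effect of replacing $W$ by $V$.

The bandwidths are chosen in $\mathcal H=\{t>0:C_2\varepsilon\le t\le\eta/2\}$ by means of
$$\Psi(t)=t^\beta+(nt^r)^{-1/2}+\varepsilon^2+t\varepsilon\min\Big\{1,\sqrt{m/(nt^r)}\Big\}.$$
Let $h$ minimize $\Psi(t)/t$ on $\mathcal H$, and let $h'$ minimize $\Psi(t)$ on $\mathcal H$.

Let $\Lambda$ be as in Lemma 5.1, and put $\nu=\alpha^2/(4\Lambda^2)$ and $T=\lceil\nu^{-1}\log n\rceil$. Starting from $z^{(0)}=0$, define
$$z^{(k)}=\operatorname{Proj}_{V\Theta}\Big(z^{(k-1)}-\frac{\alpha}{\Lambda^2}\widehat{\nabla g}(z^{(k-1)})\Big),\qquad k=1,\dots,T. \tag{7}$$
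Step $k$ uses the bandwidth $h$ and a fresh batch of $\lfloor n/(2(T+1-k)^2)\rfloor$ observations from the second part of the sample. These sizes sum to less than $n$.

Put $\hat z=z^{(T)}$, and let $\hat x$ be the least-norm point of $\Theta$ with $V\hat x=\hat z$. Finally, $\widehat{f^*}$ is $\hat g(\hat z)$, computed on the third part with bandwidth $h'$ and truncated to $[-\Lambda,\Lambda]$.

The analysis rests on the following assumptions.

**(A1) Minimizer.** The function $g$ is $\alpha$-strongly convex on $W\Theta$ with $\alpha>0$, and $\nabla g(z^*)=0$ at $z^*=Wx^*$.

**(A2) Regularity.** We have $|g|\le M$ on $B_r(\rho)$. For every $z\in\mathbb R^r$ there is a polynomial $\Pi_z$ of degree at most $\lfloor\beta\rfloor$ such that $|g(z')-\Pi_z(z')|\le L\|z'-z\|^\beta$ for all $z'$.

**(A3) Noise.** We have $\mathbb E(\xi\mid x)=0$ and $\mathbb E(\xi^2\mid x)\le\sigma^2$.

**(A4) Density.** For every $k$-frame $V$ with $k\le2\bar r$, the vector $Vx$ has a density $p_V$ such that
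$$p_V\ge p_{\min}\ \text{ on }V\Theta+B_k(\eta),\qquad p_V(v)\le p_{\max}e^{-\|v\|^2/p_{\max}},$$
where $0<\eta\le1$. In setting (C) this is required only for coordinate frames, and the second inequality is replaced by $p_V\le p_{\max}$.

Assumption (A4) involves no smoothness. It holds, for example, for centered Gaussian designs whose covariance spectrum is bounded away from zero and infinity.

## 3. Theoretical results

**Theorem 3.1 (Estimation of a minimizer).** *Assume (A1)–(A4).*

*(i) In setting (C), if $n\ge C\log(ed)$, then $\mathbb E\|W(\hat x-x^*)\|^2\le Cn^{-2(\beta-1)/(2\beta+r)}$.*

*(ii) In setting (S), for all $n$, $d$ and $s$, we have $\mathbb E\|W(\hat x-x^*)\|^2\le C\,\mathsf R_1$.*

The proof uses the following bound for the descent (7). Call an admissible $r$-frame $V$ *good* if $\omega(V,W)\le C_0\varepsilon$. In setting (C) this means $V=W$. In setting (S), the model and the loss do not change when $(W,g)$ is replaced by $(OW,g\circ O^\top)$ with $O$ orthogonal. We then always align $W$ with a good $V$ as in Lemma 5.2.

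**Theorem 3.2.** *Assume (A1)–(A4) and $n\ge C_3m$. For every fixed good frame $V$,*
$$\mathbb E\|\hat z-z^*\|^2\le C\min_{t\in\mathcal H}\Psi(t)^2/t^2.$$

**Theorem 3.3 (Estimation of the minimum).** *Assume (A1)–(A4).*

*(i) In setting (C), if $n\ge C\log(ed)$, then $\mathbb E|\widehat{f^*}-f^*|\le Cn^{-\beta/(2\beta+r)}$.*

*(ii) In setting (S), for all $n$, $d$ and $s$, we have $\mathbb E|\widehat{f^*}-f^*|\le C\,\mathsf R_2$.*

To state the converse, define
$$\mathcal M_1=\inf_{\tilde x\in\Theta}\sup\mathbb E\|W(\tilde x-x^*)\|^2,\qquad \mathcal M_2=\inf_{\tilde f}\sup\mathbb E|\tilde f-f^*|.$$
The infima are over estimators. The suprema are over all models (1) of rank $r$ that satisfy (A1)–(A4) in the given setting.

**Theorem 3.4 (Optimality).** *Let $M$, $p_{\max}$ and $1/p_{\min}$ be large enough in terms of $\alpha$, $R$ and $\bar r$.*

*(i) In both settings, $\mathcal M_1\ge cn^{-2(\beta-1)/(2\beta+r)}$ and $\mathcal M_2\ge cn^{-\beta/(2\beta+r)}$. In setting (C) with $\Theta=B_d(R)$, we also have $\mathcal M_1\ge c$ whenever $n\le c\log d$.*

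*(ii) In setting (S), suppose that $m\le n$ and $2r\le s\le d^\gamma$ for a fixed $\gamma<1/2$. Then*
$$\mathcal M_1\ge c\,\mathsf R_1,\qquad \mathcal M_2\ge c\,\mathsf R_2,$$
*where $c$ may also depend on $\gamma$.*

The two nonparametric bounds in (i) are those of Tsybakov (1990) and Akhavan et al. (2024). We include their short proof for our class.

**Remark 1.** Parts (i) of Theorems 3.1 and 3.3 cover the framework of (2) whenever $\Theta$ has nonempty interior. Indeed, fix $d$, take $\bar r=d$, translate $\Theta$, and discard the observations with $x_i\notin\Theta+B_d(1)$. The remaining ones satisfy (A4) with $\eta=1/2$, and there are at least $cn$ of them outside an event of probability $e^{-cn}$. The number of gradient steps also drops from a power of $n$ to $O(\log n)$.

**Remark 2.** We have $\kappa>1$ exactly when $\max(r,2)<2\beta-2$. The unknown subspace then costs less than $m/n$. For $r\le2$ and in the range of Theorem 3.4(ii), both oracle rates are attainable if and only if $m=O(n^{(\beta+r)/(2\beta+r)})$. For larger $r$, the last term of (4) can dominate. For instance, if $r=\beta=4$ and $m=n^a$, then $\mathsf R_2\asymp n^{-b}$ with $b$ given by:

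| $a$ | $[0,\frac7{12}]$ | $[\frac7{12},\frac9{14}]$ | $[\frac9{14},\frac34]$ | $[\frac34,1]$ |
|---|---|---|---|---|
| $b$ | $\frac13$ | $\frac45(1-a)$ | $\frac12-\frac a3$ | $1-a$ |

**Remark 3.** The tuning uses $s$, $\beta$ and the model constants. The tournament has $O(d^{\bar r})$ candidates in setting (C), but it does not run in polynomial time in setting (S). The proof of Theorem 3.4(ii) uses the fact that the design is unknown and that the noise law may depend on $x$. We do not claim optimality for a known design, for homoscedastic Gaussian noise, or for $s$ outside the stated range.

## 4. Proofs

Throughout, $h_n=n^{-1/(2\beta+r)}$.

### 4.1. Proof of Theorem 3.2

For a good frame, $V\Theta=W\Theta$ in both settings. Let $z$ belong to this set. By (A1) and Lemma 5.1,
$$\nabla g(z)^\top(z-z^*)\ge\alpha\|z-z^*\|^2,\qquad \|\nabla g(z)\|\le\Lambda\|z-z^*\|.$$
Hence
$$\|z-\alpha\Lambda^{-2}\nabla g(z)-z^*\|\le(1-\alpha^2/\Lambda^2)^{1/2}\|z-z^*\|\le(1-2\nu)\|z-z^*\|.$$

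Put $j=T+1-k$. For $C_3$ large, the batch of step $k$ has size at least $n/(4j^2)$. Lemma 6.1 therefore gives, for fixed $z$,
$$\big(\mathbb E\|\widehat{\nabla g}(z)-\nabla g(z)\|^2\big)^{1/2}\le Cj\frac{\Psi(h)}h+C\frac\varepsilon h\|z-z^*\|,$$
where $C$ does not depend on $C_2\ge1$. Let $E_k=(\mathbb E\|z^{(k)}-z^*\|^2)^{1/2}$. The batch is independent of $z^{(k-1)}$ and the projection is nonexpansive, so Minkowski's inequality yields
$$E_k\le(1-2\nu+C\varepsilon/h)E_{k-1}+Cj\Psi(h)/h.$$
Choose $C_2\ge C/\nu$, so that $C\varepsilon/h\le\nu$. Iterating,
$$E_T\le(1-\nu)^TR+C\frac{\Psi(h)}h\sum_{j\ge1}j(1-\nu)^{j-1}\le\frac Rn+C\frac{\Psi(h)}h.$$
Since $\Psi(h)/h\ge n^{-1/2}$, the theorem follows. ∎

### 4.2. Proof of Theorem 3.1

The loss never exceeds $4R^2$, so (ii) is trivial for $n<C_3m$. In setting (C), $m\le\bar r\log(ed)$. In both cases we may thus assume $n\ge C_3m$, and in particular $\varepsilon_{\bar r}\le1/(2C_0)$.

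By Lemma 5.4, the output of the first tournament is within $1/2$ of $W$ with probability at least $1-e^{-cn}$. It then has rank $r$ by Lemma 5.2, and it equals $W$ in setting (C). In setting (S), apply Lemma 5.4 also to the tournament with $\mathcal K=\{r\}$ and $\tau=\varepsilon_r$. Since $n\varepsilon_r^2\ge n^{(r+2)/(2\beta+r)}$, a union bound gives
$$\mathbb P(\hat W\text{ is not good})\le C/n. \tag{8}$$
This is at most a constant times each of the rates to be proved.

Now condition on a good $\hat W=V$. In setting (C), $W\hat x=\hat z$. In setting (S), $\hat x=V^\top\hat z$, and Lemma 5.2 gives
$$\|W\hat x-\hat z\|\le R\,\omega(V,W)^2\le C\varepsilon^2\le C\Psi(h)/h.$$
Theorem 3.2 and Lemma 5.5 complete the proof. ∎

### 4.3. Proof of Theorem 3.3

The loss is at most $2\Lambda$. By (8), we may again assume $n\ge C_3m$ and condition on a good frame. Lemma 5.1 gives $|g(\hat z)-f^*|\le C\|\hat z-z^*\|^2$. Applying Lemma 6.1 conditionally on $\hat z$, we obtain
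$$\mathbb E|\widehat{f^*}-f^*|\le C\big(\Psi(h')+\varepsilon E_T+E_T^2\big).$$
We bound $E_T$ by Theorem 3.2 and Lemma 5.5. In setting (S), $E_T\le C\varepsilon$, and $\varepsilon^2\le\Psi(h')\le C\mathsf R_2$. In setting (C), $\varepsilon=0$, $E_T^2\le Ch_n^{2\beta-2}\le Ch_n^\beta$ and $\Psi(h')\le2h_n^\beta$. ∎

### 4.4. Proof of Theorem 3.4

We use Le Cam's two-point bound. If $\mathrm{TV}(P,Q)\le1/2$, then for every estimator $S$, all $a,a'$ and $q\in\{1,2\}$,
$$\mathbb E_P\|S-a\|^q+\mathbb E_Q\|S-a'\|^q\ge\tfrac12(\|a-a'\|/2)^q. \tag{9}$$

Our links have the form
$$g_0(u)=\alpha\{\|u\|^2+t+h^\beta\psi(u/h)\},\qquad 0\le t\le1,\quad 0<h\le1, \tag{10}$$
where $\psi$ is smooth and supported in $B_r(1)$. Suppose that its derivatives of orders $0$ to $\lfloor\beta\rfloor+1$ are small enough. Then $g_0$ satisfies (A2) by Taylor's formula, and $\nabla^2g_0\succeq\alpha I$ because $\beta\ge2$. So (A1) holds as soon as $g_0$ has a critical point $z_0\in B_r(\rho)$.

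Fix a smooth $\phi:\mathbb R^r\to[0,1]$ that is supported in $B_r(1)$ and equal to one on $B_r(1/2)$. Below, $c$ is a small constant and $u_1$ is the first coordinate of $u$.

**Part (i).** Take $x\sim\mathcal N(0,I_d)$, independent noise $\mathcal N(0,\sigma^2)$ and $W=(I_r,0)$. Compare the link $\alpha\|u\|^2$ with (10) for $t=0$, $h=h_n$ and $\psi(v)=c(1-v_1)\phi(v)$. The Kullback divergence between the samples is at most $Cc^2nh_n^{2\beta+r}=Cc^2$. Moreover $z_0=\frac c2h_n^{\beta-1}e_1$ and $g_0(z_0)\ge\alpha ch_n^\beta/2$. Pinsker's inequality and (9) give the first two bounds.

For the last bound, keep the same design and noise. For $r\le j\le d$, let $P_j$ be the law of the sample when
$$f(x)=\alpha\Big\{\sum_{l<r}(x^{(l)})^2+(x^{(j)}-R/2)^2\Big\},$$
and let $P_0$ correspond to $f=0$. Then $\mathrm{KL}(P_j,P_0)\le Cn$. Since $\|\tilde x\|\le R$, at most 16 of the events $F_j=\{\tilde x^{(j)}>R/4\}$ occur together. Let $p$ be the average of $P_j(F_j)$ over $j$. The data processing inequality, applied with $j$ uniform, gives
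$$p\log\frac{d-r+1}{16}\le Cn+\log2.$$
If $1\le n\le c\log d$, then $p\le1/2$, and the average risk is at least $R^2/32$.

**Part (ii).** If $d$ is bounded by a constant, so is $m$, and the claim follows from (i). Otherwise put $\delta^2=c_0m/n$ and apply Lemma 6.2. That lemma takes a shift $\mu$, a scale $\varsigma$ and a link $g_0$ close to
$$\bar g(u)=\alpha\{\|u+\delta\varsigma(u)\mu(u)\|^2+r\delta^2\varsigma(u)^2\}.$$
Since $\mathcal M_1\ge c/n$ by (i), its conclusion implies
$$\|z_0\|^2\le C\mathcal M_1,\qquad |g_0(z_0)|\le C\mathcal M_2.$$
We make three choices. Expectations refer to $u$ uniform on $B_r(R+2)$.

*(a) A local change of variance.* Take $h=\delta^{2/\beta}$, $\mu=0$, $\varsigma(u)^2=1-c(u_1/h)\phi(u/h)$ and $g_0=\bar g$. This is (10) with $t=r\delta^2$ and $\psi(v)=-rcv_1\phi(v)$. We find
$$z_0=\tfrac{rc}2h^{\beta-1}e_1,\qquad g_0(z_0)=\alpha(r\delta^2-\|z_0\|^2)\ge\alpha\delta^2/2.$$
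This gives the term $m/n$ of $\mathsf R_2$. It also gives the term $(m/n)^\kappa$ of $\mathsf R_1$ when $r\le2$.

*(b) A local translation.* Take $\varsigma=1$ and
$$h=\min\{\delta^{1/(\beta-1)},\delta^{4/(2\beta+r-2)}\},\qquad b=ch^{\beta-1},\qquad \mu(u)=-\frac b\delta\phi(u/h)e_1.$$
Then $\|\mu\|\le c$ and $\mathbb E\|\mu(u)\|^2\le Cc^2h^{2\beta+r-2}/\delta^2\le\delta^2$. The link $g_0=\bar g$ is (10) with $t=r\delta^2$ and $\psi(v)=-2cv_1\phi(v)+c^2h^{\beta-2}\phi(v)^2$. Its critical point is $z_0=be_1$. For $r\ge2$ we have $\|z_0\|^2=c^2\delta^{2\kappa}$, which completes the bound on $\mathcal M_1$.

*(c) A radial shift.* For $r\le2$, the last term of (4) is at most $m/n$, so let $r\ge3$. Take $\varsigma=1$ and
$$h^\beta=\min\{\delta^{4\beta/(2\beta+r-2)},(\delta^r/n)^{1/(r+2)}\},\qquad b=ch^\beta,$$
$$g_0(u)=\alpha\{\|u\|^2+r\delta^2+b\phi(u/h)\},$$
$$\mu(u)=\frac{\sqrt{\|u\|^2+b\phi(u/h)}-\|u\|}{\delta}\,\frac u{\|u\|}\,\mathbf 1_{\{\|u\|\ge b/\delta\}}.$$
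The shift vanishes unless $b/\delta\le\|u\|\le h$, and there $\|\mu(u)\|\le b/(2\delta\|u\|)\le1/2$. As $r\ge3$,
$$\mathbb E\|\mu(u)\|^2\le C(b/\delta)^2h^{r-2}\le\delta^2.$$
The functions $\bar g$ and $g_0$ agree for $\|u\|\ge b/\delta$ and differ by at most $\alpha b$ elsewhere. Hence
$$n\mathbb E(g_0-\bar g)^2(u)\le Cnb^{r+2}\delta^{-r}\le Cc^{r+2}\le\sigma^2/16.$$
Here $z_0=0$ and $g_0(0)\ge\alpha b$, which is of the order of the last term of (4). ∎

## 5. Technical lemmas

**Lemma 5.1.** *Let $g$ satisfy (A2) on $\mathbb R^k$ with $k\le\bar r$. For $z,z'\in B_k(R+1)$ and $v\in\mathbb R^k$, the coefficients of $\Pi_z(z+\cdot)$ are bounded by $C$, and*
$$|g(z+v)-g(z)-\nabla g(z)^\top v|\le C(\|v\|^2+\|v\|^\beta), \tag{11}$$
$$\|\nabla g(z')-\nabla\Pi_z(z')\|\le C\|z'-z\|^{\beta-1}. \tag{12}$$
*Consequently, a constant $\Lambda\ge\alpha$ bounds $|g|$, $\|\nabla g\|$ and the Lipschitz constant of $\nabla g$ on $B_k(R+1)$. Moreover $\log\#\mathcal Q_k\le C\tau^{-k/\beta}\log(e/\tau)$.*

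*Proof.* By (A2), $g$ and $\Pi_z$ have the same value and gradient at $z$. All norms on polynomials of degree at most $\lfloor\beta\rfloor$ are equivalent. Since $\Pi_0$ is bounded on $B_k(\rho)$, its coefficients are bounded, and so $|g(v)|\le C(1+\|v\|)^\beta$. Thus $\Pi_z(z+\cdot)$ is bounded on $B_k(1)$. This bounds its coefficients and proves (11).

Put $t=\|z-z'\|$. On $z'+B_k(t)$ we have $|\Pi_{z'}-\Pi_z|\le Ct^\beta$. Rescaling this ball to the unit ball gives (12), and the existence of $\Lambda$ follows.

Finally, cover $B_k(\rho)$ by $C\tau^{-k/\beta}$ balls of radius $c\tau^{1/\beta}$. At each center $z$, record the coefficients of $\Pi_z(z+\cdot)$ to precision $c\tau$. Two functions with the same record differ by at most $\tau$ on $B_k(\rho)$, and counting the records gives the last claim. ∎

**Lemma 5.2.** *Let $V,W$ be frames with $\omega=\omega(V,W)<1$. Then they have the same rank. After multiplying $W$ on the left by an orthogonal matrix,*
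$$\|W(I-P_V)\|\le\omega,\qquad\|WV^\top-I\|\le\omega^2,\qquad\|W-V\|\le2\omega.$$

*Proof.* If the ranks differed, one row space would contain a unit vector orthogonal to the other, and $\omega$ would equal one. The first bound follows from $W(I-P_V)=W(P_W-P_V)$. It shows that the eigenvalues of $WV^\top VW^\top=I-W(I-P_V)W^\top$ lie in $[1-\omega^2,1]$. By the polar decomposition, we can make $WV^\top$ symmetric and nonnegative, which gives the second bound. The third follows from $W-V=(WV^\top-I)V+W(I-P_V)$. ∎

The next lemma shows that curvature identifies the subspace, so that no distinguishability assumption is needed.

**Lemma 5.3.** *Assume (A4). For two candidates $(V,q)$ and $(V',q')$,*
$$\mathbb E\big[(q(Vx)-q'(V'x))^2\mathbf 1_{\{\|Vx\|\le\rho,\ \|V'x\|\le\rho\}}\big]\ge c\,\omega(V,V')^2.$$

*Proof.* Let $\omega=\omega(V,V')>0$, and let $F$ be the sum of the two row spaces. It has dimension at most $2\bar r$, and it is a coordinate subspace in setting (C). We have
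$$P_V-P_{V'}=P_V(I-P_{V'})-(I-P_V)P_{V'}.$$
After exchanging the candidates if necessary, there is therefore $e\in F$ with $\|e\|\le1$, $V'e=0$ and $\|Ve\|\ge\omega/2$.

Put $b=P_Ve/\|Ve\|$, $t=\rho/3$ and $D(v)=q(Vv)-q'(V'v)$. For $v\in F$ with $\|v\|\le t$, consider
$$D(v+te+tb)-D(v+tb)-D(v+te)+D(v).$$
The terms in $q'$ cancel because $V'e=0$. With $\vartheta(a)=q(Vv+aVb)$, which is $\alpha$-strongly convex, the expression equals
$$\vartheta(t+t\|Ve\|)-\vartheta(t)-\vartheta(t\|Ve\|)+\vartheta(0)\ge\alpha t^2\|Ve\|.$$
Squaring and integrating over $v$ gives $\int_{F\cap B_d(\rho)}D^2\ge c\omega^2$. On $F\cap B_d(\rho)$ the indicator equals one, and the projection of $x$ on $F$ has density at least $p_{\min}$. ∎

**Lemma 5.4.** *Assume (A1)–(A4). There is $C_0\ge\bar r$ with the following property. If $r\in\mathcal K$ and $\varepsilon_{\max\mathcal K}\le\tau\le1/(2\bar r)$, then the output $\hat V$ of the tournament satisfies*
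$$\mathbb P(\omega(\hat V,W)>C_0\tau)\le e^{-n\tau^2}.$$

*Proof.* Choose $V_0\in\mathcal V_r$ with $\omega(V_0,W)\le\tau$, and align $W$ with it. Choose $q_0\in\mathcal Q_r$ within $\tau$ of $g$, and put $f_0(x)=q_0(V_0x)$. Then
$$\mathbb E\big[(f-f_0)^2(x)\mathbf 1_{\{\|V_0x\|\le\rho\}}\big]\le C\tau^2. \tag{13}$$
In setting (C) this holds because $V_0=W$. In setting (S) it follows from (11) with $v=(W-V_0)x$, from $\|W-V_0\|\le2\tau$, and from the moment bounds implied by (A4).

Of any two candidates, at least one beats the other. Since the winner has the smallest radius, $\omega(\hat V,V_0)$ is at most the radius of $(V_0,q_0)$. We now bound this radius.

*One comparison.* Let $(V',q')$ satisfy $\omega(V',V_0)>t\tau$, where $t$ exceeds a large constant. Let $D$ be $q'(V'x)-f_0(x)$ multiplied by the indicator in (5), and put $\|D\|_2^2=\mathbb ED^2$. Lemma 5.3 gives $\|D\|_2\ge ct\tau$. A summand in (5) has the law of
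$$Z=D^2-2D(f-f_0)(x)-2D\xi.$$
By (13), (A3) and $|D|\le2M$,
$$\mathbb EZ\ge\|D\|_2^2-C\tau\|D\|_2\ge\tfrac12\|D\|_2^2,\qquad \mathbb EZ^2\le C(\|D\|_2^2+\tau^2)\le C\|D\|_2^2.$$
Each block has at least $c/\tau^2$ observations. By Chebyshev's inequality, its sum is nonpositive with probability at most $C/t^2$. So $(V',q')$ beats $(V_0,q_0)$ with probability at most $2^K(C/t^2)^{K/2}\le(C/t)^K$.

*Counting.* Consider the frames $V'\in\mathcal V_k$ with $\omega(V',V_0)\le2t\tau$ that are supported on a given set of $s$ columns. If $2t\tau<1$, Lemma 5.2 rotates each of them to within $4t\tau$ of $V_0$. Otherwise each is within $2t\tau$ of zero. These matrices are $\tau/2$-separated, because $\omega(V,V')\le2\|V-V'\|$. They lie in a space of dimension $ks$, so a volume comparison bounds their number by $(1+32t)^{ks}$. There are at most $e^m$ sets of $s$ columns.

With $k_0=\max\mathcal K$, the condition on $\tau$ and Lemma 5.1 give
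$$n\tau^2\ge m\ge s,\qquad n\tau^2\ge\tau^{-(k_0+2)/(\beta-1)}\ge c\log\#\mathcal Q_k.$$
Since $K\ge2\bar rn\tau^2$, at most $C^Kt^{K/2}$ candidates satisfy $\omega(V',V_0)\le2t\tau$.

*Conclusion.* Sum over the shells $t\tau<\omega(V',V_0)\le2t\tau$ with $t=2^jt_0$. The radius of $(V_0,q_0)$ exceeds $t_0\tau$ with probability at most
$$\sum_{j\ge0}\big(C/\sqrt{2^jt_0}\big)^K\le e^{-K}$$
for a large constant $t_0$. Take $C_0=\max(t_0+1,\bar r)$. ∎

**Lemma 5.5.** *Let $n\ge C_3m$. In setting (C), $\Psi(h)/h\le2h_n^{\beta-1}$ and $\Psi(h')\le2h_n^\beta$. In setting (S),*
$$\Psi(h)^2/h^2\le C\mathsf R_1\le C\varepsilon^2,\qquad\Psi(h')\le C\mathsf R_2.$$

*Proof.* In setting (C), evaluate $\Psi$ at $h_n$. In setting (S), $\varepsilon=h_n^{\beta-1}+\sqrt{m/n}$, so $\mathsf R_1\le\varepsilon^2$. Consider
$$t_1=\max(h_n,\varepsilon),\qquad t_2=\max\big(h_n,\varepsilon^{4/(2\beta-2+\max(r,2))}\big),\qquad t_3=\max\big(\varepsilon,(n\varepsilon^2)^{-1/(r+2)}\big).$$
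Each $t_i$ is at least $\varepsilon$, and is small when $C_3$ is large. Hence $C_2t_i\in\mathcal H$. As $\Psi(C_2t_i)\le C\Psi(t_i)$, it suffices to evaluate $\Psi$ at the $t_i$.

We have $t_3\le t_1$. For $t\in\{t_1,t_3\}$, each of $t^\beta$, $(nt^r)^{-1/2}$ and $\varepsilon^2$ is at most $t\varepsilon$. For $t=t_2$, each of $(nt^r)^{-1/2}$, $\varepsilon^2$ and $\varepsilon^2t^{1-r/2}$ is at most $t^\beta$. Therefore
$$\Psi(t_1)\le4t_1\varepsilon,\qquad\Psi(t_2)\le4t_2^\beta,\qquad\Psi(t_3)\le4\max\{\varepsilon^2,(\varepsilon^r/n)^{1/(r+2)}\}.$$

If $m/n\le h_n^{2\beta-2}$, then $\varepsilon\le2h_n^{\beta-1}$ and $t_1\le2h_n$, so $t_1$ gives both claims. Otherwise $\varepsilon^2\le4m/n$. The better of $t_1$ and $t_2$ then gives $\mathsf R_1$, and the better of $t_2$ and $t_3$ gives $\mathsf R_2$. ∎

## 6. Appendix

### 6.1. Lemma for the local estimators

**Lemma 6.1.** *Assume (A1)–(A4) and $n\ge C_3m$, and let $C_1$ be large enough. Fix a good frame $V$, a point $z\in V\Theta$ and $h>0$ with $\varepsilon\le h\le\eta/2$. Put $\theta_0=g(z)$ and $\theta_j=h\,\partial_jg(z)$ for $1\le j\le r$. Then, for any batch and $0\le j\le r$,*
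$$\big(\mathbb E(\hat\theta_j-\theta_j)^2\big)^{1/2}\le C\Big\{h^\beta+N^{-1/2}+\varepsilon^2+(h+\|z-z^*\|)\,\varepsilon\min\big(1,\sqrt{m/N}\big)\Big\}.$$

*Proof.* Write $u=(Vx-z)/h$ and $\chi=\mathbf 1_{\{\|u\|\le1\}}$. By (A4), $\mathbb E\chi\le Ch^r$. In setting (S), we can append a unit vector of $\ker V$ to $V$ and apply (A4) to the resulting frame. This gives, for all $b\in\mathbb R^d$ and $q\ge1$,
$$\mathbb E\big(\chi|b^\top x^\perp|^q\big)\le h^r(C\sqrt q\,\|b\|)^q. \tag{14}$$

*Step 1: population weights.* Suppose first that $\lambda>0$. Let the rows of $V_\perp$ be an orthonormal basis of $\ker V$, and define
$$\Phi(x)=U(u)\otimes(1,V_\perp x),\qquad\Gamma=h^{-r}\mathbb E\,\Phi(x)\Phi(x)^\top.$$
For a unit vector $b\in\ker V$, the density of $(Vx,b^\top x)$ is at least $p_{\min}$ on $(z+B_r(h))\times[-\eta/2,\eta/2]$. It follows that, for almost every $v\in z+B_r(h)$,
$$p_V(v)\,\mathbb E\big[(t+b^\top x)^2\mid Vx=v\big]\ge c(t^2+\|b\|^2)\qquad(t\in\mathbb R,\ b\in\ker V).$$
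The null set can be chosen independently of $(t,b)$, by continuity and a countable dense subset. Integrating over $v$ gives, for $t_l\in\mathbb R$ and $b_l\in\ker V$,
$$h^{-r}\mathbb E\Big(\sum_lU_l(u)(t_l+b_l^\top x)\Big)^2\ge c\int\Big\{\Big(\sum_lt_lU_l\Big)^2+\Big\|\sum_lb_lU_l\Big\|^2\Big\}\ge c\sum_l(t_l^2+\|b_l\|^2).$$
Thus $\Gamma\succeq cI$. The function $a^\circ(x)=\Phi(x)^\top\Gamma^{-1}(e_j\otimes(1,0))$ has a coefficient vector of bounded norm. By its definition and (14),
$$\mathbb E\,a^\circ(x)U(u)=h^re_j,\qquad\mathbb E\,a^\circ(x)U_l(u)x^\perp=0,\qquad\mathbb E|a^\circ(x)|^q\le h^r(C\sqrt q)^q. \tag{15}$$
If $\lambda=0$, use $\Phi(x)=U(u)$ instead. The first and third properties in (15) still hold.

*Step 2: the criterion is small.* We show that
$$\mathbb EJ(\hat a)^2\le C/N. \tag{16}$$
Put $a_i^\circ=a^\circ(x_i)/N$. By (15), $N\sum_i(a_i^\circ)^2$ has mean at most $C$ and variance at most $C/N$. For $C_1$ large, these weights are therefore feasible except with probability $C/N$. On the exceptional event, $J(\hat a)\le J(0)=1$. So it suffices to prove (16) for the weights $(a_i^\circ)$.

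For these weights, the first term of (6) has second moment at most $C/N$ by (15). Suppose that $\lambda>0$, so that $N\ge m$. For a unit vector $b$, the variables $Z_i=a^\circ(x_i)U_l(u_i)b^\top x_i^\perp$ are independent and centered. By (14), (15) and the Cauchy–Schwarz inequality, $\sum_i\mathbb E|Z_i|^q\le NC^qq!$ for integers $q\ge2$. Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_iZ_i\Big|>C(\sqrt{Nt}+t)\Big)\le2e^{-t}\qquad(t>0).$$
Take a $1/2$-net of the unit sphere on each support of size $\min(2s,d)$. Together these nets have at most $e^{Cm}$ points, and $\|\cdot\|_{(2s)}$ is at most twice the largest scalar product with one of them. A union bound and integration in $t$ yield
$$\mathbb E\Big\|\sum_ia_i^\circ U_l(u_i)x_i^\perp\Big\|_{(2s)}^2\le C\Big(\frac mN+\frac{m^2}{N^2}\Big)\le C\frac mN.$$
Since $\lambda^2=1/m$, this proves (16).

*Step 3: expansion of $f$.* Put $\Delta=W(I-P_V)$. This matrix has at most $2s$ nonzero columns and vanishes in setting (C). By Lemma 5.2,
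$$Wx=Vx+\Delta x^\perp+(WV^\top-I)Vx,\qquad\|\Delta\|\le C\varepsilon,\qquad\|WV^\top-I\|\le C\varepsilon^2.$$
On $\{\chi=1\}$, the bounds (11), (12) and (A2) give
$$f(x)=\Pi_z(z+hu)+\nabla\Pi_z(z+hu)^\top\Delta x^\perp+\varrho(x),$$
$$|\varrho(x)|\le C\big(h^\beta+\varepsilon^2+h^{\beta-1}\|\Delta x^\perp\|+\|\Delta x^\perp\|^2+\|\Delta x^\perp\|^\beta\big).$$
By (14) and $\varepsilon\le h$, we get $\mathbb E(\chi\varrho^2)\le Ch^r(h^\beta+\varepsilon^2)^2$.

On the same set, $\Pi_z(z+hu)=\theta^\top U(u)$, where $\|\theta\|\le C$ and the first entries of $\theta$ are $\theta_0,\dots,\theta_r$. The constant coefficient of $u\mapsto\nabla\Pi_z(z+hu)$ is $\nabla g(z)$, whose norm is at most $\Lambda\|z-z^*\|$. Its other coefficients have norm at most $Ch$. Hence
$$\nabla\Pi_z(z+hu)^\top\Delta x^\perp=\sum_lU_l(u)b_l^\top x^\perp,\qquad\|b_l\|\le C\varepsilon(h+\|z-z^*\|),$$
and each $b_l$ has at most $2s$ nonzero entries.

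*Step 4: conclusion.* The error $\hat\theta_j-\theta_j$ equals
$$\theta^\top\Big(\sum_i\hat a_iU(u_i)-e_j\Big)+\sum_i\hat a_i\xi_i+\sum_i\hat a_i\varrho(x_i)+\sum_lb_l^\top\sum_i\hat a_iU_l(u_i)x_i^\perp.$$
We bound the second moment of each term.

- The first contributes at most $C/N$, by (16).
- The second contributes at most $\sigma^2C_1/N$, by (A3), since the weights depend only on the design.
- The third contributes at most $(C_1/N)\,n'\,\mathbb E(\chi\varrho^2)\le C(h^\beta+\varepsilon^2)^2$, by the Cauchy–Schwarz inequality.
- The fourth is zero in setting (C). In setting (S), the same argument with (14) bounds its contribution by $C\max_l\|b_l\|^2$. If $N\ge m$, its absolute value is also at most $C\sqrt m\,J(\hat a)\max_l\|b_l\|$. By (16), its contribution is then at most $C(m/N)\max_l\|b_l\|^2$.

Adding these bounds proves the lemma. ∎

### 6.2. Lemma for the lower bounds

**Lemma 6.2.** *Under the conditions of Theorem 3.4(ii), let $d$ be large enough, and let $\delta^2=c_0m/n$ with $c_0$ small enough. Let $u$ be uniform on $B_r(R+2)$. Take measurable maps $\mu:\mathbb R^r\to B_r(1)$ and $\varsigma:\mathbb R^r\to[1/2,2]$, and define $\bar g$ as in Section 4.4. Suppose that $g_0$ satisfies (A1)–(A2) with minimizer $z_0$, and that*
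$$\mathbb E\|\mu(u)\|^2\le\delta^2,\qquad n\,\mathbb E(g_0-\bar g)^2(u)\le\sigma^2/16.$$
*Then $\|z_0\|^2\le C(\mathcal M_1+1/n)$ and $|g_0(z_0)|\le C\mathcal M_2$.*

*Proof.* *Step 1: the hypotheses.* Put $k=\lfloor s/r\rfloor-1\ge s/(3r)$. Among the last $d-r$ coordinates, choose $rk$ disjoint groups of size $\lfloor d/s\rfloor$. Assign $k$ groups to each row of an $r\times(d-r)$ matrix $A$. Each row has the entry $k^{-1/2}$ at one uniformly chosen position in each of its groups, independently, and zeros elsewhere. Then $AA^\top=I_r$.

Under $Q_A$, let $w\mid u\sim\mathcal N(A^\top\mu(u),I_{d-r})$ and
$$x=(u,\varsigma(u)w),\qquad y=F(u,Aw)+\xi,\qquad F(u,t)=\alpha\|u+\delta\varsigma(u)t\|^2.$$
The noise $\xi$ is independent of $x$ and has the Laplace density $\pi(v)=\sigma^{-1}e^{-2|v|/\sigma}$. This is model (1) with the admissible frame $W_A=(I_r,\delta A)/\sqrt{1+\delta^2}$ and the link $\alpha(1+\delta^2)\|z\|^2$. In particular $z^*=0$ and $f^*=0$.

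The law of $(u,y)$ under $Q_A$ does not depend on $A$, and $\mathbb E(y\mid u)=\bar g(u)$. Define $\bar Q$ by keeping this law, drawing $w\sim\mathcal N(0,I_{d-r})$ independently, and using the same formula for $x$. Define $P_0$ from $\bar Q$ by replacing $y$ with $y-\bar g(u)+g_0(u)$. Then $P_0$ is model (1) with frame $(I_r,0)$ and link $g_0$. Its conditional noise variance is at most $\sigma^2/2+C\delta^2\le\sigma^2$.

To check (A4) for these models, fix a frame $V$ with at most $2\bar r$ rows. Project $x$ on the span of the rows of $V$ and the first $r$ coordinate vectors. This space has dimension at most $3\bar r$. Given $u$, the remaining coordinates of the projection are Gaussian, with mean of norm at most 2 and covariance $\varsigma(u)^2I$. So the density of the projection is at most $Ce^{-c\|\cdot\|^2}$, and at least $c$ on the ball of radius $R+2$. Marginalizing gives (A4).

*Step 2: one observation.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^r$, and write $\mu=\mu(u)$. Then $dQ_A/d\bar Q=\ell(u,y,Aw)$, where
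$$\ell(u,y,t)=\frac{\varphi(t-\mu)}{\varphi(t)}\cdot\frac{\pi(y-F(u,t))}{\int\pi(y-F(u,t'))\varphi(t'-\mu)\,dt'}.$$
Note that $\int\ell(u,y,t)\varphi(t)\,dt=1$. We also have $\varphi(t-\mu)^2/\varphi(t)=e^{\|\mu\|^2}\varphi(t-2\mu)$ and
$$\int\frac{\pi(y-a)^2}{\pi(y-a')}\,dy\le1+\big(e^{2|a-a'|/\sigma}-1\big)^2.$$
Applying Jensen's inequality to the denominator of $\ell$, we get
$$\mathbb E_{\bar Q}\ell^2\le\mathbb E\Big[e^{\|\mu\|^2}\Big\{1+\big(e^{2|F(u,t)-F(u,t')|/\sigma}-1\big)^2\Big\}\Big],$$
where $t\sim\mathcal N(2\mu,I_r)$ and $t'\sim\mathcal N(\mu,I_r)$ are independent given $u$. Now $|F(u,t)-F(u,t')|\le C\delta(1+\|t\|^2+\|t'\|^2)$, and $\delta$ is small. It follows that
$$\mathbb E_{\bar Q}\ell^2\le(1+C\delta^2)\,\mathbb Ee^{\|\mu\|^2}\le1+C\delta^2. \tag{17}$$

*Step 3: the mixture.* Let $A'$ be an independent copy of $A$. Then $AA'^\top=\operatorname{diag}(H_1/k,\dots,H_r/k)$, where $H_j$ counts the common positions in row $j$. The sum $H=\sum_jH_j$ is binomial. Its mean is at most $2s^2/d\le2d^{-2\zeta}$, with $\zeta=1/2-\gamma$. Hence
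$$\mathbb E\,a^H\le\exp(2ad^{-2\zeta})\qquad(a\ge1). \tag{18}$$

Expand $\ell(u,y,\cdot)$ in orthonormal Hermite polynomials. The constant coefficient is one. Under $\bar Q$, the vectors $Aw$ and $A'w$ are standard Gaussian with cross-covariance $AA'^\top$, and the pair is independent of $(u,y)$. Polynomials with different multi-indices are thus uncorrelated. The polynomial with multi-index $(i_1,\dots,i_r)\ne0$, evaluated at $Aw$ and at $A'w$, has correlation $\prod_j(H_j/k)^{i_j}\le H/k$. With (17), this gives
$$\mathbb E_{\bar Q}\big[\ell(u,y,Aw)\,\ell(u,y,A'w)\big]\le1+C\delta^2H/k.$$
Let $\mathcal L_A=dQ_A^{\otimes n}/d\bar Q^{\otimes n}$, and let $\bar{\mathbb E}$ denote expectation under $\bar Q^{\otimes n}$. Since $n\delta^2/k\le3rc_0\log(ed)$, for $c_0$ small we obtain
$$\bar{\mathbb E}(\mathcal L_A\mathcal L_{A'})\le d^{\zeta H}. \tag{19}$$

Let $\mathbb Q=\mathbb E_AQ_A^{\otimes n}$. By (18) and (19), $\chi^2(\mathbb Q,\bar Q^{\otimes n})\le\exp(2d^{-\zeta})-1$. So $\mathrm{TV}(\mathbb Q,\bar Q^{\otimes n})\le1/4$ for large $d$.

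Shifting $\pi$ by $a$ produces a Kullback divergence of at most $2a^2/\sigma^2$, and adding an independent variable cannot increase it. Conditioning on $u$, we get $n\,\mathrm{KL}(\bar Q,P_0)\le1/8$. Pinsker's inequality now gives
$$\mathrm{TV}(\mathbb Q,P_0^{\otimes n})\le1/2. \tag{20}$$
The minimum is $0$ under every $Q_A$ and $g_0(z_0)$ under $P_0$. Thus (9) proves the bound involving $\mathcal M_2$.

*Step 4: the minimizer.* Write an estimator as $\tilde x=(\tilde u,\tilde w)\in B_d(R)$. Its loss under $Q_A$ is $\|\tilde u+\delta A\tilde w\|^2/(1+\delta^2)$. We must show that $\tilde w$ cannot offset an error in $\tilde u$. Let $\|\cdot\|_F$ be the Frobenius norm. By the Cauchy–Schwarz inequality and (19),
$$\begin{aligned}
\mathbb E_A\mathbb E_{Q_A^{\otimes n}}\|A\tilde w\|^2&=\bar{\mathbb E}\big[\tilde w^\top\mathbb E_A(\mathcal L_AA^\top A)\tilde w\big]\le R^2\big(\bar{\mathbb E}\|\mathbb E_A(\mathcal L_AA^\top A)\|_F^2\big)^{1/2}\\
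&=R^2\big(\mathbb E_{A,A'}\big[\|AA'^\top\|_F^2\,\bar{\mathbb E}(\mathcal L_A\mathcal L_{A'})\big]\big)^{1/2}\le\frac{R^2}k\big(\mathbb E[H^2d^{\zeta H}]\big)^{1/2}.
\end{aligned}$$
Since $H^2d^{\zeta H}\le(4d^\zeta)^H-1$, the last expectation is at most $Cd^{-\zeta}$ by (18). Therefore
$$\delta^2\,\mathbb E_A\mathbb E_{Q_A^{\otimes n}}\|A\tilde w\|^2\le C\,\frac{d^{-\zeta/2}\log(ed)}n\le\frac Cn.$$
If $\mathcal R$ is the maximal risk of $\tilde x$, it follows that
$$\mathbb E_{\mathbb Q}\|\tilde u\|^2\le4\mathcal R+C/n,\qquad\mathbb E_{P_0^{\otimes n}}\|\tilde u-z_0\|^2\le\mathcal R.$$
By (9) and (20), $\|z_0\|^2\le C(\mathcal R+1/n)$. ∎
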